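# When Hops Suffice: Bayes-Optimal Neighborhood Mixing in Balanced Block Models via Heavy-Tailed Degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-hop graph networks such as MixHop classify a node from a neighborhood of bounded radius. On sparse graphs with many classes, this can lose information however large the radius is. We determine which degree profiles exclude such a loss in the balanced degree-corrected block model, with known parameters, i.i.d. node weights $W$ of finite mean, and a fraction $\rho>0$ of revealed labels.

Bounded-radius classifiers approach the Bayes error and Bayes cross-entropy for **all** values of the other parameters **if and only if** $x\,\mathbb E[W;W\ge x]$ is nondecreasing in $x$. For Pareto weights, this means a degree exponent $\tau\le3$.

For Pareto weights with $2<\tau<3$, any fixed excess risk is reached with $\log\log(1/\rho)/|\log(\tau-2)|+O(1)$ hops. This count is sharp when the classes are equally likely, have distinct connection profiles, and carry no features. For the same weights and distinct profiles, with neither labels nor features, a polynomial-time algorithm attains the optimal accuracy up to renaming the classes.

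## 1. Introduction

Graph convolutional networks predict the class of a node by combining information from nearby nodes. Abu-El-Haija et al. (2019) proposed MixHop, which combines several powers of the adjacency matrix in each layer. They tested it across levels of homophily, and attributed its gains under scarce supervision to its longer reach. Their theorems concern which operators a network can represent. Two statistical questions remain. Can a bounded number of hops extract everything that the graph says about a label? If so, how many are needed?

The first question has mainly been studied for block models with homogeneous degrees. For two symmetric classes the answer is yes (Yu & Polyanskiy, 2022). For more classes, the positive results we know of require a strong or a very weak signal (Chin & Sly, 2021; Gu & Polyanskiy, 2023). Their underlying uniqueness property fails for some parameters with any $q\ge4$ classes. With many classes, even polynomial-time algorithms are conjectured to be suboptimal in a whole range of parameters (Decelle et al., 2011).

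The citation graphs and synthetic graphs on which MixHop was tested have very uneven degrees. We show that uneven degrees can remove the obstruction for every number of classes and every level of homophily at once. For the balanced degree-corrected block model, our contributions are:

- We give a necessary and sufficient condition on the weight distribution for local classification to be optimal at all values of the other parameters (Theorems 1 and 2). Under this condition, the excess risk decays geometrically in the radius. The bound does not depend on the classes, their compatibilities, or the features. MixHop networks that receive degrees as inputs approach the Bayes error (Corollary 1).
- For Pareto weights with exponent in $(2,3)$, we find the required number of hops up to an additive constant. The lower bound assumes equally likely classes, distinct connection profiles and no features (Theorem 3).
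- For these weights and distinct profiles, we show that unsupervised community detection has no gap between polynomial-time accuracy and optimal accuracy (Theorem 4).

The main idea is that losing a random share of a node's messages has the same effect as lowering its weight. When the weights are heavy-tailed, a heavier node can stand in for the original one, and such nodes are common. This makes belief propagation a contraction, without any estimate on the messages themselves.

## 2. Preliminaries

### 2.1 Notation

Fix $q\ge2$ classes, a prior $\pi$ of full support, and a symmetric compatibility matrix $\psi\ge0$. We assume throughout that the model is *balanced*:
$$\sum_b\pi_b\psi(a,b)=1\quad\text{for all }a.$$
Thus a node's degree asymptotically says nothing about its class. The *connection profile* of class $a$ is the distribution $P_a(b)=\pi_b\psi(a,b)$. Homophily, heterophily and zero entries are all allowed.

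Fix also a mean degree $d>0$ and a random weight $W>0$ with $\mathbb EW=1$. Each of $n$ nodes independently receives a label $\sigma_v\sim\pi$ and an independent weight $W_v\sim W$. Given these, the edges of $G$ appear independently with probabilities
$$p_{uv}=\min\{1,\ dW_uW_v\psi(\sigma_u,\sigma_v)/n\}.$$
This is the degree-corrected block model (Karrer & Newman, 2011). All parameters are known and stay fixed as $n\to\infty$. The weights are hidden.

The weight at the end of a random edge has the size-biased law, whose expectation we write $\mathbb E_*[\,\cdot\,]=\mathbb E[W\,\cdot\,]$. Its tail and quantile function are
$$F(x)=\mathbb E[W;W\ge x],\qquad w(u)=\sup\{x:F(x)\ge u\}\quad(0<u<1).$$
Since $F$ is left-continuous, $w(u)\ge x$ holds exactly when $F(x)\ge u$.

### 2.2 Semi-supervised Node Classification

Each node independently emits a feature $Y_v\sim Q_{\sigma_v}$, where the $Q_a$ are arbitrary laws on $\mathbb R^m$. Each label is revealed independently with probability $\rho\in[0,1)$.

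We score a posterior distribution $\mu$ by one of
$$\varphi(\mu)=1-\max_a\mu(a)\quad\text{(error)},\qquad \varphi(\mu)=H(\mu)/\log q\quad\text{(cross-entropy)}.$$
Both are continuous and concave, with values in $[0,1]$.

Let $o$ be a uniform node. The risk $R_n(r)$ is the expected score of the posterior of $\sigma_o$ given the radius-$r$ ball around $o$, with its features and revealed labels. The Bayes risk $R_n(\infty)$ uses the whole graph, all features and all revealed labels.

### 2.3 Message Passing on the Limit Tree

The limit tree has a root of weight $W$ and label drawn from $\pi$. A node of weight $x$ and label $a$ has $\mathrm{Poisson}(dx)$ children. Each child has an independent label drawn from $P_a$, and weight $w(U)$ for an independent uniform *rank* $U\in(0,1)$. A *branch* is the subtree of a non-root node.

Given the shape of the tree, the weights and ranks are independent of the labels. We may therefore reveal them without changing any posterior. Belief propagation computes these posteriors exactly.

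Let $R^-(r)$ be the risk at the root given the observations to depth $r$. Let $R^+(r)$ be the risk when all labels at depth $r$ are revealed as well. We call these the *free* and *wired* views. By the Markov property, $R^+(r)$ is nondecreasing in $r$. Put $S_r=\sum_{|v|\le r}(1+W_v)$, where $|v|$ is the depth of $v$.

The next lemma adapts a standard reduction (Mossel, Neeman & Sly, 2015). We prove it because $W$ may have infinite variance.

**Lemma 1.** *The radius-$r$ ball around $o$, with its weights and labels, is within total variation distance $\mathbb P(S_r>n^{1/3})+O(n^{-1/3})$ of the depth-$r$ tree, uniformly in $r$. For fixed $r\ge1$,*
$$R^+(r)\le\liminf_nR_n(\infty)\le\limsup_nR_n(\infty)\le\lim_nR_n(r)=R^-(r).\tag{1}$$

**Proof.** Fix a weighted, labeled tree of depth at most $r$, with $k$ nodes and $S_r\le n^{1/3}$. Let $I$ be its nodes of depth less than $r$, and let $W_I$ be their total weight. For large $n$, the ratio of its density in the graph to its density in the limit tree is
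$$\prod_{j=1}^{k-1}\Big(1-\frac jn\Big)\cdot\prod_{\text{non-edges }uv}(1-p_{uv})\cdot\Big(\mathbb E\prod_{v\in I}(1-p_{vx})\Big)^{n-k}e^{dW_I}.$$
The middle product is over pairs in the tree, and $x$ is a node with a fresh weight and label. By balance, the expectation is at least $1-dW_I/n$. So the ratio is at least $1-O(S_r^2/n)$. This proves the first claim, and hence $R_n(r)\to R^-(r)$.

Only the first inequality of (1) remains. Let $I$ be the nodes of $G$ at distance less than $r$ from $o$. Reveal all weights and all labels outside $I$, which can only lower the risk. With high probability the ball is a tree. The posterior of $\sigma_I$ is then the wired posterior, reweighted by the product of $1-p_{vx}$ over non-edges meeting $I$.

The ball has tight size and total weight, and $\max_xW_x=o(n)$ in probability. So all these $p_{vx}$ are uniformly $o(1)$. By the law of large numbers, $n^{-1}\sum_xW_x\psi(a,\sigma_x)\to1$ for each $a$. The product is therefore $\exp(-dW_I+o(1))$, uniformly in $\sigma_I$, and the reweighting vanishes in the limit. ∎

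## 3. When Local Mixing Is Optimal

We begin with two definitions.

**Definition 1 (Local model).** A model is *local* if, for both scores,
$$\lim_{r\to\infty}\limsup_{n\to\infty}\big(R_n(r)-R_n(\infty)\big)=0.$$

**Definition 2 (Heavy weights).** For $0<s\le1$, the weights are *$s$-heavy* if $x^sF(x)$ is nondecreasing on $(0,\infty)$.

*Pareto weights of exponent $\tau>2$* have density proportional to $x^{-\tau}$ on $[w_0,\infty)$, with $w_0$ chosen to give mean one. Then $F(x)=\min\{1,(w_0/x)^{\tau-2}\}$, so they are $s$-heavy exactly when $\tau\le2+s$.

More generally, a density $f$ gives $s$-heavy weights whenever $x^{2+s}f(x)$ is nondecreasing, because
$$x^sF(x)=\int_1^\infty(xy)^{2+s}f(xy)\,y^{-1-s}\,dy.$$
This covers the shifted power laws $f(x)\propto(x+b)^{-2-s}$ with $b>0$. Note that Definition 2 constrains the whole distribution, not only its tail.

### 3.1 A Contraction for One Hop

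An *experiment* $M=(M_a)_{a\in[q]}$ lists the law of an observation under each label. Write $M\succeq_\theta M'$ if there is a randomized *simulator* that sees a sample of $M_a$, is not told $a$, and either abstains or produces an output. For every $a$, its output must have the sub-probability law $\theta M'_a$. For $\theta=1$ this is the order of Blackwell (1953).

One hop turns $M$ into an experiment $\mathcal BM$. On label $a$, it outputs:

- a uniform rank $U$ and a feature $Y\sim Q_a$;
- the label $a$ itself, with probability $\rho$;
- $\mathrm{Poisson}(d\,w(U))$ independent samples from $\sum_bP_a(b)M_b$.

**Lemma 2.** *Suppose the weights are $s$-heavy and $M\succeq_\theta M'$, with $0<\theta\le1$. Then*
$$\mathcal BM\succeq_{\theta'}\mathcal BM',\qquad\theta'=\rho+(1-\rho)\theta^s.$$

**Proof.** Heaviness gives $F(x/\theta)\ge\theta^sF(x)$. Taking $x=w(u)$ gives $F(w(u)/\theta)\ge\theta^su$, that is,
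$$\theta\,w(\theta^su)\ge w(u).\tag{2}$$

Suppose first that the sample of $(\mathcal BM)_a$ does not reveal $a$. Abstain if $U\ge\theta^s$. Otherwise set $U'=U/\theta^s$, which is conditionally uniform.

Apply the given simulator to each child sample and discard the abstentions. The abstention probability is the same under every child label. By Poisson thinning, we are left with $\mathrm{Poisson}(d\theta\,w(U))$ independent samples from $\sum_bP_a(b)M'_b$.

By (2), $w(U')\le\theta w(U)$. Keep each remaining sample with probability $w(U')/(\theta w(U))$, and output the kept samples together with $U'$ and $Y$. This case produces the measure $(1-\rho)\theta^sN_a$, where $N_a$ is $(\mathcal BM')_a$ conditioned on the label being unrevealed.

Suppose instead that $a$ is revealed, which has probability $\rho$. Since $\theta'\ge\theta^s$ and $(\mathcal BM')_a\ge(1-\rho)N_a$, the measure
$$\theta'(\mathcal BM')_a-(1-\rho)\theta^sN_a$$
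is nonnegative. Its mass is exactly $\rho$. As $a$ is known, we can sample from its normalization. The two cases together produce $\theta'(\mathcal BM')_a$. ∎

### 3.2 The Characterization

**Theorem 1.** *Suppose the weights are $s$-heavy for some $s\in(0,1]$. For every $q$, $\pi$, balanced $\psi$, $Q$, $d$, $\rho>0$ and $r\ge1$, and for both scores,*
$$\limsup_n\big(R_n(r)-R_n(\infty)\big)\le R^-(r)-R^+(r)\le d\,\min\Big\{(1-\rho)^r,\ s^{r-1}\log\frac1\rho\Big\}.$$
*In particular, the model is local and $R_n(\infty)\to\lim_rR^+(r)$.*

**Theorem 2.** *Suppose the weights are not $1$-heavy. Then there are $q$, $\pi$, balanced $\psi$, $Q$, $d$ and $\rho>0$ such that, for cross-entropy,*
$$\lim_{r\to\infty}\limsup_{n\to\infty}\big(R_n(r)-R_n(\infty)\big)>0.$$
*If $W$ has no atoms, no features are needed.*

Thus a weight distribution makes every balanced semi-supervised model local if and only if it is $1$-heavy. For Pareto weights, the boundary is $\tau=3$.

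**Proof of Theorem 1.** Let $M_k^-$ and $M_k^+$ be the free and wired views of a depth-$k$ branch, regarded as experiments on its top label. Then $M_{k+1}^\pm=\mathcal BM_k^\pm$.

A revealed label lets us simulate any experiment, so $M_0^-\succeq_\rho M_0^+$. Lemma 2 gives $M_k^-\succeq_{\theta_k}M_k^+$, where
$$\theta_0=\rho,\qquad\theta_{k+1}=\rho+(1-\rho)\theta_k^s.$$
We have $\theta_{k+1}\ge\theta_k^s$ and $1-\theta_{k+1}\le(1-\rho)(1-\theta_k)$. Hence
$$1-\theta_k\le\min\{(1-\rho)^{k+1},\ s^k\log(1/\rho)\}.$$

Apply the simulator to every branch in the root's free view of depth $r$. The result has the law of the wired view with each branch deleted independently with probability $1-\theta_{r-1}$. If no branch is deleted, its posterior is the wired posterior. The root has $d$ children on average, so some branch is deleted with probability at most $d(1-\theta_{r-1})$. Processing an observation cannot lower its risk, and $0\le\varphi\le1$. Therefore
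$$R^-(r)\le R^+(r)+d(1-\theta_{r-1}).\tag{3}$$
Combining this with (1) proves the theorem. ∎

**Proof of Theorem 2.** We bound the conditional entropy of all labels by revealing them in two different orders. Locality would make the two bounds contradict each other.

*Step 1: the model.* Give each node an independent variable $\ell$. If $W$ has no atoms, take $\ell\equiv1$. Otherwise take $\ell$ uniform on $[1-\eta,1]$. Set
$$V=W/\ell,\qquad\widetilde F(x)=\mathbb E[W;V\ge x].$$
The function $\widetilde F$ is continuous, and $F(x)\le\widetilde F(x)\le F((1-\eta)x)$. For small $\eta$ there are therefore $x_1<x_2$ and $c>0$ with
$$x_2\widetilde F(x_2)<1/c<x_1\widetilde F(x_1).$$
By continuity, some open interval $J\subset(x_1,x_2)$ satisfies $1/c<y\widetilde F(y)<x_1\widetilde F(x_1)$ for all $y\in J$. In particular, $\widetilde F<1$ on $J$.

Take $\pi$ uniform, and
$$\psi(a,b)=\frac q{q-1}\mathbf 1\{a\ne b\},\qquad d=c(q-1)\log q.$$
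The feature of $v$ consists of $\ell_v$ and a uniformly random set of $\lceil q^{\ell_v}\rceil$ classes containing $\sigma_v$, called its *list*. This feature is constant when $\ell\equiv1$. For $t\in(0,1)$, define
$$D_t=\big\{y>0:\ t+(1-t)\widetilde F(y)<1/(cy)\big\},\qquad g(y)=\frac{1-\widetilde F(y)}{y^2}.$$

*Step 2: revealing heavy nodes first.* Order the nodes by decreasing $\widehat V_v=\deg(v)/(d\ell_v)$. Let $C_v$ count the classes in the list of $v$ that are not used by any neighbor with strictly larger $\widehat V$. The chain rule gives
$$H(\sigma\mid G,Y)\le n\,\mathbb E\log C_o.$$
By Lemma 1, we may compute the limit of this expectation on the tree.

Condition on the root's $W$ and $\ell$, fix $\epsilon>0$, and let $q\to\infty$. Then $d\to\infty$, so $\widehat V_o\le V+\epsilon$ with probability tending to one. The number of children with $\widehat V>V+\epsilon$ is Poisson with mean $dW(\widetilde F(V+\epsilon)+o(1))$. Their labels are independent and uniform on the $q-1$ classes other than $\sigma_o$. So the expected number of listed classes that they leave unused is at most
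$$1+q^{\ell-cW\widetilde F(V+\epsilon)+o(1)}.$$
Apply Jensen's inequality and let $\epsilon\to0$. Since $\log C_o\le\log q$, we may then average over $W$ and $\ell$ to get
$$\limsup_q\limsup_n\frac{H(\sigma\mid G,Y)}{n\log q}\le\mathbb E\big(\ell-cW\widetilde F(V)\big)_+=:h_{\rm up}.\tag{4}$$

We rewrite this finite quantity as
$$h_{\rm up}=\mathbb E_*\Big(\frac1V-c\widetilde F(V)\Big)_+=\int_0^\infty\mathbb P_*\Big(V<y<\frac1{c\widetilde F(V)}\Big)\frac{dy}{y^2}.$$
Under $\mathbb P_*$, the variable $u=\widetilde F(V)$ is uniform, and $V<y$ is almost surely equivalent to $u>\widetilde F(y)$. Substituting $u=t+(1-t)\widetilde F(y)$ gives
$$h_{\rm up}=\int_0^1\int_{D_t}g(y)\,dy\,dt.\tag{5}$$

*Step 3: what local rules can learn.* Let the label rate be $t$. Let $z_k$ be the best probability of guessing the top label from $M_k^-$, and let $\mu$ be the posterior of that label.

Given that the branch's parent has label $a$, the likelihood ratio of the branch against its unconditional law is $L(a)=q(1-\mu(a))/(q-1)$. By the symmetry among classes,
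$$\chi:=\mathbb EL(a)^2-1=\frac{q\,\mathbb E\|\mu\|_2^2-1}{(q-1)^2}\le\frac{z_k}{q-1}.$$
Consider an unrevealed node with a list of size $j$ and with $N$ such branches. The best probability of guessing its label is
$$\frac1j\,\mathbb E\max_{a\in\text{list}}\prod_{i=1}^NL_i(a)\le j^{-1/2}(1+\chi)^{N/2}.$$
Here the branches are drawn independently from their unconditional law, and we bounded the maximum by the Euclidean norm. Averaging over $N\sim\mathrm{Poisson}(dW)$ gives
$$z_{k+1}\le T_q(z_k),\qquad T_q(z)=t+(1-t)\,\mathbb E_*\min\{1,q^{(cWz-\ell)/2}\}.$$
The map $T_q$ is nondecreasing, and $z_0\le T_q(0)$.

Fix $x\in D_t$. As $q\to\infty$,
$$T_q(1/(cx))\to t+(1-t)\widetilde F(x)<1/(cx).$$
So for large $q$, we have $z_k\le1/(cx)$ for all $k$.

Given the list and $N$, the branches carry at most $N\chi$ nats about the root label, because relative entropy is at most $\chi^2$-divergence. Conditioning on $W$ and $\ell$, we obtain for large $q$
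$$\inf_r\frac{R^-(r)}{1-t}\ge\mathbb E\Big(\ell-\frac Wx\Big)_+=\int_0^xg(y)\,dy.\tag{6}$$

*Step 4: revealing nodes in random order.* Give the nodes independent uniform times in $(0,1)$ and apply the chain rule in that order. Writing $R_n^t$ for the risk at label rate $t$, we get
$$\frac{H(\sigma\mid G,Y)}{n\log q}=\int_0^1\frac{R_n^t(\infty)}{1-t}\,dt.$$
Suppose the conclusion of the theorem fails for every $q$ and $t$. Then $\liminf_nR_n^t(\infty)\ge\inf_rR^-(r)$ at each rate $t$. By (6) and two applications of Fatou's lemma,
$$\liminf_q\liminf_n\frac{H(\sigma\mid G,Y)}{n\log q}\ge\int_0^1\int_0^{\sup D_t}g(y)\,dy\,dt.\tag{7}$$

For all small $t$, the set $D_t$ contains $x_2$. It is disjoint from $J\subset(0,x_2)$, on which $g>0$. So the right side of (7) strictly exceeds (5), contradicting (4). ∎

### 3.3 Representational Capability

A MixHop layer concatenates the matrices $\mathrm{ReLU}(\widehat A^jZ\Theta_j+b_j)$ over a set of powers $j\in P$. Here $Z$ is the layer's input, $\Theta_j$ and $b_j$ are weights and biases, and $\widehat A=(D+I)^{-1/2}(A+I)(D+I)^{-1/2}$. We use a linear output layer. The input $X_v$ consists of $Y_v$, the label of $v$ if revealed, and $\deg(v)$.

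**Corollary 1.** *Under the assumptions of Theorem 1, let $P\supseteq\{0,1\}$ and $\epsilon>0$. There is a MixHop network, independent of $n$, whose expected error is within $\epsilon$ of the Bayes error for all large $n$.*

**Proof.** By Theorem 1 and Lemma 1, it suffices to approximate the depth-$r$ posterior in $L^1$ on the limit tree, for a fixed $r$. Outside an event of arbitrarily small probability, the tree lies in a compact space of rooted trees with bounded degrees and inputs, taken up to isomorphism.

Let $\mathcal C_0$ be the continuous functions of $X_v$. Let $\mathcal C_{k+1}$ be the continuous functions of finitely many values $f(v)$ and $(Af)(v)$, with $f\in\mathcal C_k$. Evaluated at the root, $\mathcal C_r$ is an algebra of continuous functions that contains the constants.

On any two given trees, $\mathcal C_r$ can carry out $r$ rounds of color refinement. These determine the rooted tree to depth $r$ (Angluin, 1980; Krebs & Verbitsky, 2015). So $\mathcal C_r$ separates points. By Stone–Weierstrass it is dense in the continuous functions, and hence in $L^1$.

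Finally, layers that use only the zeroth power approximate any continuous nodewise map on a compact set. Together with the identity
$$Af=(D+I)^{1/2}\widehat A(D+I)^{1/2}f-f,$$
this shows that MixHop networks approximate every member of $\mathcal C_r$ uniformly on our compact space. ∎

## 4. Choosing the Number of Hops

In this section and the next, the weights are Pareto with $2<\tau<3$, we set $s=\tau-2$, and the score is the error. Let $r_\epsilon(\rho)$ be the least $r$ with $\limsup_n(R_n(r)-R_n(\infty))\le\epsilon$.

**Theorem 3.** *For these weights and any fixed $\epsilon>0$, as $\rho\to0$,*
$$r_\epsilon(\rho)\le\frac{\log\log(1/\rho)}{|\log(\tau-2)|}+O(1).$$
*The constant depends only on $d$, $\tau$ and $\epsilon$. If $\pi$ is uniform, the profiles $P_a$ are distinct and there are no features, then the matching lower bound holds for every small enough $\epsilon$, with an additive constant depending on the model.*

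We need a bound on the growth of the tree, of a kind going back to Davies (1978).

**Lemma 3.** *There is $C=C(d,s)$ such that $\mathbb E[1-e^{-\lambda S_r}]\le C\lambda^{s^{r+1}}$ for all $r\ge0$ and $0<\lambda\le1$.*

**Proof.** Let $y_k$ be the larger of $\lambda$ and the corresponding expectation for a depth-$k$ branch, and put $y_{-1}=\lambda$. The Poisson generating function bounds that expectation by
$$\mathbb E_*\min\{1,\lambda(1+W)+dWy_{k-1}\}.$$
Now $W\ge w_0$, and $\mathbb E_*\min\{1,yW\}=y\int_0^{1/y}F=O(y^s)$. Hence $y_k\le C_1y_{k-1}^s$ for some $C_1\ge1$, which gives $y_k\le C_1^{1/(1-s)}\lambda^{s^{k+1}}$. The root's weight is stochastically smaller than a size-biased weight, so the bound holds for the root too. ∎

**Proof of Theorem 3.** The upper bound follows from Theorem 1.

For the lower bound, let $\rho\le1/2$. By Lemma 3, the depth-$r$ tree contains a revealed label with probability at most $C(2\rho)^{s^{r+1}}$. Thus
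$$R^-(r)\ge1-1/q-C(2\rho)^{s^{r+1}}.\tag{8}$$
It suffices to find $\epsilon_0>0$ with $R^+(r)\le1-1/q-2\epsilon_0$ for all $r\ge1$ and all $\rho$. An excess error of at most $\epsilon_0$ then forces $s^{r+1}\log(1/(2\rho))=O(1)$, by (8) and Theorem 1.

Let $\Delta$ be the least $\ell^1$ distance between two profiles, and fix a small $\eta<\Delta/8$. We claim that for a large constant $K$, the top label of a wired branch of any depth can be guessed with error at most $\eta$. This holds conditionally on any top label and any top weight at least $K$.

At depth zero the label is known. For the induction step, the number of children of weight at least $K$ is Poisson with mean at least $dKF(K)$, which tends to infinity with $K$. Given the top label $a$, their guessed labels are i.i.d. with a law within $2\eta$ of $P_a$ in $\ell^1$. Choose the profile closest to their empirical distribution. For large $K$, this errs with probability at most $\eta$, uniformly in the depth. The claim follows.

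With a fixed positive probability, the root has a child of weight at least $K$. In that case, guess the label $b$ of one such child and output a maximizer of $\psi(\cdot,b)$. This succeeds with probability at least $q^{-2}\sum_b\max_a\psi(a,b)-\eta$. Since $\psi\not\equiv1$, this exceeds $1/q$ for small $\eta$. Guessing at random in the remaining case gives the required $\epsilon_0$. ∎

## 5. Classification Without Labels

The number of hops grows so slowly that the hubs of the graph can replace the revealed labels. Suppose now that $\rho=0$ and there are no features. The accuracy of an estimate $\hat\sigma$ is
$$\mathbb E\max_\gamma\frac1n\big|\{v:\hat\sigma_v=\gamma(\sigma_v)\}\big|,$$
where $\gamma$ ranges over permutations of the classes. Let $\alpha=1-\lim_rR^+(r)$, computed at $\rho=0$.

**Theorem 4.** *Let the weights be Pareto with $2<\tau<3$. Take any $q$, $\pi$, $d$ and any balanced $\psi$ with distinct profiles. No estimator has limiting accuracy above $\alpha$. A polynomial-time algorithm, given $G$ and the parameters, has accuracy $\alpha-o(1)$.*

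**Proof of Theorem 4.**

*Upper bound.* Given an estimate, reveal each label independently with probability $\rho>0$, and rename the classes to fit this sample best. By Hoeffding's inequality, this loses $o(1)$ against the best renaming. So by (1), the limiting accuracy is at most $1-R^+(r)$, computed at rate $\rho$. The depth-$r$ tree is finite, so we may let $\rho\to0$, and then $r\to\infty$.

*Step 1: degree bands.* Fix $\beta\in(1/(3-s),1/2)$, and set
$$x_0=n^\beta,\qquad K=(\log n)^{4/(1-s)},\qquad B(x)=\{v:x\le\deg(v)/d<2x\}.$$
We use the bands with $x=2^{-j}x_0\ge K/2$, $j\ge0$.

With high probability, every weight is at most $n^{1/(1+s)}\log n$. For such weights, the cap in $p_{uv}$ changes the expected degree by a factor $1-n^{-\Omega(1)}$. Given its own weight and label, a node has a binomial degree. Chernoff's bound and a union bound give, with high probability,
$$\deg(v)/d=(1\pm1/\log n)W_v\quad\text{whenever }W_v\ge K/8.$$
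They also show that no lighter node lies in a band. So $B(x)$ is sandwiched between the node sets of two deterministic weight intervals, both with endpoints $(1+o(1))x$ and $(1+o(1))2x$.

Given $W_v\asymp x$ and $\sigma_v$, consider the number of neighbors of $v$ with label $b$ and weight in such an interval $\Lambda$, at scale $x$ or $2x$. It is binomial with mean
$$(1+o(1))\,dW_v\,\mathbb E[W;W\in\Lambda]\,P_{\sigma_v}(b).$$
The cap is inactive because $\beta<1/2$. The mean is zero or of order $x^{1-s}=\Omega(\log^4n)$. Another union bound shows that, with high probability:

**(a)** Uniformly over bands $x<x_0$ and nodes $v\in B(x)$, the label frequencies among the neighbors of $v$ in $B(2x)$ are $P_{\sigma_v}+o(1)$. The same holds for $v\in B(x_0)$ and its neighbors in $B(x_0)$.

Similarly, for two nodes $u,v$ of weight of order $x_0$, the number of common neighbors with weight in an interval $\Lambda$ at scale $x_0$ is binomial with mean
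$$(1+o(1))\,\frac{d^2W_uW_v}n\,\mathbb E[W^2;W\in\Lambda]\,\Gamma(\sigma_u,\sigma_v),\qquad\Gamma=\psi\,\mathrm{diag}(\pi)\,\psi.$$
This is zero or of order $x_0^{3-s}/n=n^{\Omega(1)}$. So, with high probability:

**(b)** Degrees and common-neighbor counts in $B(x_0)$ determine $\Gamma(\sigma_u,\sigma_v)$ up to $o(1)$, for all distinct $u,v\in B(x_0)$.

*Step 2: labeling the hubs exactly.* The matrix $\Gamma$ is the Gram matrix of the rows of $\psi$ in $L^2(\pi)$. These rows are distinct, so the rows of $\Gamma$ are distinct. The band $B(x_0)$ has $n^{\Omega(1)}$ nodes, with class proportions $\pi+o(1)$. Comparing the estimates in (b) against all third nodes therefore partitions $B(x_0)$ exactly into classes.

Name the parts so that their proportions and neighbor frequencies best match $\pi$ and $(P_a)$. By (a), the names are correct up to a permutation $\gamma$ that preserves $\pi$ and $\psi$. Then descend through the bands, giving each node the class whose profile best matches its neighbors in the preceding band. By (a), this recovers $\gamma(\sigma_v)$ for every node of
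$$\mathcal H=\{v:K\le\deg(v)/d<2x_0\}.$$

*Step 3: propagation.* Put
$$r=\Big\lfloor\frac{\log\log n}{2|\log s|}\Big\rfloor,\qquad\text{so that }s^r\asymp(\log n)^{-1/2}.$$
For each node whose radius-$r$ ball is a tree, run belief propagation on that ball with the recovered labels on $\mathcal H$. Output a most likely class, breaking ties uniformly. At any other node, or if the labels are inconsistent, output any class. All steps take polynomial time. The rule commutes with $\gamma$, so we may analyze it with the true labels on $\mathcal H$.

Lemma 3 with $\lambda=n^{-1/3}$ gives $\mathbb P(S_{r+1}>n^{1/3})\to0$. By Lemma 1, we may therefore work on the limit tree, where $\mathcal H$ depends only on the shape. Since $\beta>1/3$, Step 1 shows that with probability $1-o(1)$, every node to depth $r$ with weight at least $2K$ lies in $\mathcal H$. This event involves only the shape and the weights. Up to $o(1)$, our error is thus at most that of the best rule that sees the labels of the depth-$r$ nodes of weight at least $2K$.

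For that rule, a depth-zero branch reveals its label with probability $\theta_0=F(2K)$. Lemma 2 with $\rho=0$ gives $\theta_k=\theta_0^{s^k}$. The argument for (3) then bounds the error by
$$R^+(r)+d\,s^{r-1}\log\frac1{F(2K)}=R^+(r)+O\Big(\frac{\log\log n}{\sqrt{\log n}}\Big),$$
which tends to $1-\alpha$. ∎

## 6. Related Work

**Optimality of local algorithms.** Kanade, Mossel & Schramm (2016) and Mossel & Xu (2016) studied local algorithms for block models with side information. Abbe et al. (2021) compared the free and wired views through channel degradation, and Yu & Polyanskiy (2022) settled two symmetric classes.

The closest result to Theorem 1 is by Gu & Polyanskiy (2023). For $q$ symmetric classes with edge correlation $\lambda$, on regular or Poisson trees, they prove that the two views agree when $d\lambda^2<q^{-2}$ or $d\lambda^2>1+C\max\{\lambda,1/q\}\log q$. They also show that agreement can fail for every $q\ge4$. Theorem 1 replaces all conditions on signal strength and class symmetry by one condition on the weights, and Theorem 2 shows that this condition is exact.

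Gulikers, Lelarge & Massoulié (2018) studied the detection threshold for two degree-corrected classes under moment assumptions. Hajek & Sankagiri (2018) derived message passing for preferential attachment graphs under an independence assumption.

**Graph networks.** Baranwal, Fountoulakis & Jagannath (2023) realized the best classifier of a given radius as a message-passing network. Baranwal (2026) relates the value of depth to the Kesten–Stigum threshold. The approximation step in Corollary 1 is a standard argument; see Azizian & Lelarge (2021).

**Sources of the ideas.** Dorogovtsev, Goltsev & Mendes (2004, 2006) found that heavy tails can suppress discontinuous Potts and $k$-core transitions. Serrano, Krioukov & Boguñá (2011) used self-similarity to rule out a percolation threshold, and Luby et al. (2001) used heavy-tailed degrees to improve iterative decoding. Lemma 2 is an analogue, for experiments, of the contraction principle for monotone sublinear maps (Thompson, 1963).

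Theorem 2 uses the area identity of coding theory (Méasson, Montanari & Urbanke, 2008), a moment bound in the style of Arimoto (1973), and the $q\log q$ scale of coloring reconstruction (Sly, 2009). Descending through layers of hubs is familiar from the study of distances in power-law graphs (Reittu & Norros, 2004).

## 7. Conclusion

In balanced degree-corrected block models, local neighborhood mixing is Bayes-optimal for all semi-supervised tasks exactly when $x\,\mathbb E[W;W\ge x]$ is nondecreasing. For Pareto weights with exponent between two and three, the radius needed is at most doubly logarithmic in the inverse label rate. With distinct connection profiles, the same contraction gives optimal unsupervised recovery in polynomial time.

The results have limits. They concern a static model, and do not cover the growth process behind MixHop's synthetic graphs. Corollary 1 gives no bound on width and no guarantee about training. Theorem 2 gives a cross-entropy gap along infinitely many $n$, and makes no claim of computational hardness. A natural next question is whether a similar characterization holds when degrees themselves carry information about the classes.

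## References

- Abbe, Cornacchia, Gu, Polyanskiy. Stochastic block model entropy and broadcasting on trees with survey. COLT, 2021.
- Abu-El-Haija, Perozzi, Kapoor, Alipourfard, Lerman, Harutyunyan, Ver Steeg, Galstyan. MixHop: Higher-order graph convolutional architectures via sparsified neighborhood mixing. ICML, 2019.
- Angluin. Local and global properties in networks of processors. STOC, 1980.
- Arimoto. On the converse to the coding theorem for discrete memoryless channels. IEEE Trans. Inf. Theory, 1973.
- Azizian, Lelarge. Expressive power of invariant and equivariant graph neural networks. ICLR, 2021.
- Baranwal. The value of depth in message passing on sparse graphs: A Kesten–Stigum dichotomy. arXiv:2607.16676, 2026.
- Baranwal, Fountoulakis, Jagannath. Optimality of message-passing architectures for sparse graphs. NeurIPS, 2023.
- Blackwell. Equivalent comparisons of experiments. Ann. Math. Statist., 1953.
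- Chin, Sly. Optimal reconstruction of general sparse stochastic block models. Preprint, 2021.
- Davies. The simple branching process: A note on convergence when the mean is infinite. J. Appl. Probab., 1978.
- Decelle, Krzakala, Moore, Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. Phys. Rev. E, 2011.
- Dorogovtsev, Goltsev, Mendes. Potts model on complex networks. Eur. Phys. J. B, 2004.
- Dorogovtsev, Goltsev, Mendes. $k$-core organization of complex networks. Phys. Rev. Lett., 2006.
- Gu, Polyanskiy. Uniqueness of BP fixed point for the Potts model and applications to community detection. arXiv:2303.14688, 2023.
- Gulikers, Lelarge, Massoulié. An impossibility result for reconstruction in the degree-corrected stochastic block model. Ann. Appl. Probab., 2018.
- Hajek, Sankagiri. Community recovery in a preferential attachment graph. arXiv:1801.06818, 2018.
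- Kanade, Mossel, Schramm. Global and local information in clustering labeled block models. IEEE Trans. Inf. Theory, 2016.
- Karrer, Newman. Stochastic blockmodels and community structure in networks. Phys. Rev. E, 2011.
- Krebs, Verbitsky. Universal covers, color refinement, and two-variable counting logic: Lower bounds for the depth. LICS, 2015.
- Luby, Mitzenmacher, Shokrollahi, Spielman. Efficient erasure correcting codes. IEEE Trans. Inf. Theory, 2001.
- Méasson, Montanari, Urbanke. Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding. IEEE Trans. Inf. Theory, 2008.
- Mossel, Neeman, Sly. Reconstruction and estimation in the planted partition model. Probab. Theory Relat. Fields, 2015.
- Mossel, Xu. Local algorithms for block models with side information. ITCS, 2016.
- Reittu, Norros. On the power-law random graph model of massive data networks. Performance Evaluation, 2004.
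- Serrano, Krioukov, Boguñá. Percolation in self-similar networks. Phys. Rev. Lett., 2011.
- Sly. Reconstruction of random colourings. Comm. Math. Phys., 2009.
- Thompson. On certain contraction mappings in a partially ordered vector space. Proc. Amer. Math. Soc., 1963.
- Yu, Polyanskiy. Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations. arXiv:2211.15242, 2022.
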